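# Very Sparse Random Projections for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A very sparse random projection multiplies $n$ points in $\mathbb R^D$ by a $D\times k$ matrix with independent entries in $\{-1,0,1\}$, a fraction $1/s$ of which are nonzero. Li, Hastie and Church showed that a large $s$ costs little accuracy if the data have bounded moments. We show that this assumption can be removed by changing the estimator. For every data set with $n\ge D$, and for $s$ up to order $k/\log D$, all pairwise distances can be estimated in polynomial time with relative error

$$O\left(\sqrt{\frac{\log n}{k}}+\frac{s\,\log n\,\sqrt{\log D}}{k^{3/2}}\right).$$

At the optimal dimension $k=O(\epsilon^{-2}\log n)$, each coordinate therefore needs only $O(\sqrt{\log n\log D})$ nonzeros, whatever the value of $\epsilon$. The best previous bound known to us, for any matrix and any estimator, is $O(\log n)$. For $n\ge D^4$ and $k\le D^{1/5}$, we prove that this is the exact threshold for very sparse random projections, up to a constant factor, over all estimators.

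**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Random projections, Sparsity, Heavy tails, Minimax rates

## 1. INTRODUCTION

Let the rows $u_1,\dots,u_n$ of $\mathbf A\in\mathbb R^{n\times D}$ be data points. A random projection stores

$$\mathbf B=\frac1{\sqrt k}\mathbf A\mathbf R\in\mathbb R^{n\times k}$$

and answers distance queries from the rows $v_1,\dots,v_n$ of $\mathbf B$. If $\mathbf R$ has standard normal entries, all squared distances are recovered with relative error $O(\sqrt{\log n/k})$ [12]. This rate is optimal [11], and we call it the *Gaussian rate*.

Each nonzero entry of $\mathbf A$, and each later update to an entry, costs one operation per nonzero in the corresponding row of $\mathbf R$. We ask how few nonzeros suffice for the Gaussian rate when nothing is assumed about the data.

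### 1.1 Very Sparse Random Projections

Achlioptas [1] used independent entries

$$r_{ji}=\sqrt s\times\begin{cases}+1&\text{with probability }1/(2s),\\ \phantom{+}0&\text{with probability }1-1/s,\\ -1&\text{with probability }1/(2s),\end{cases}\tag{1}$$

with $s\le3$. Li, Hastie and Church [16] proposed much larger values, such as $s=\sqrt D$. Their justification rests on moment conditions. For severely heavy-tailed data they advised either reweighting the entries, which changes the distances, or returning to $s=O(1)$.

### 1.2 Arbitrary Data

Throughout, $k\le D\le n$, logarithms are natural, and $C,c$ denote positive absolute constants. We write

$$p=\frac1s,\qquad q=\frac ks,\qquad L=\log n,\qquad \ell=\log D,\qquad \rho=\frac{\sqrt{L\ell}}{q}.$$

Thus $q$ is the expected number of nonzeros per coordinate.

We show that the worst-case accuracy of (1) is governed by $\rho$. If $q\ge C\ell$ and $\rho$ is bounded, the Gaussian rate is attainable on every data set. If $\rho$ is large, the best possible error exceeds the Gaussian rate by a factor between $c\rho/\log\rho$ and $C\rho$, until the error reaches a constant.

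## 2. EARLIER RESULTS

### 2.1 The Euclidean Estimator

Let $r$ be a column of $\mathbf R$. Lemma 3 of [16] states that, for fixed $f,g\in\mathbb R^D$, the product $\langle r,f\rangle\langle r,g\rangle$ has mean $\langle f,g\rangle$ and variance

$$\|f\|^2\|g\|^2+\langle f,g\rangle^2+(s-3)\sum_jf_j^2g_j^2.\tag{2}$$

If $u_1-u_2$ is a coordinate vector, the usual estimator $\|v_1-v_2\|^2$ therefore has variance $(s-1)/k$. Sparser matrices work when the differences are flat or satisfy other geometric conditions [4, 10, 18].

For arbitrary data, it helps to make the entries dependent [6]. Kane and Nelson [13] obtained $q=O(\epsilon^{-1}L)$ at $k=O(\epsilon^{-2}L)$. Høgsgaard et al. [8] improved this when $n\gg D$. For the Euclidean estimator, order $\epsilon^{-1}L/\log(1/\epsilon)$ nonzeros are necessary [8, 19].

### 2.2 Median Estimators

Streaming algorithms take the median of $O(L)$ independent estimates [3]. Each estimate needs only one nonzero per coordinate [5, 23], which gives $q=O(L)$. We know of no earlier sketch of optimal dimension with $q=o(L)$ for arbitrary data.

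Larsen, Nelson and Nguyen [15] proved lower bounds on the update time of nonadaptive streaming algorithms, which do not match this upper bound. Alman and Yu [2] accelerated the maintenance of such sketches on a word RAM without making the matrices sparser. Very small failure probabilities have also been studied for sparse recovery [7, 17].

## 3. OUR CONTRIBUTIONS

- We show that replacing the Euclidean norm of $v_1-v_2$ by a Huber norm makes (1) work for arbitrary data (Theorem 1). This estimator takes $O(k\log k)$ time and does not use $\mathbf R$.
- We give a second estimator, which uses $\mathbf R$, with error $O(\sqrt{L/k}\,(1+\rho))$ (Theorem 2). It attains the Gaussian rate with $O(\sqrt{L\ell})$ nonzeros per coordinate. With more projections, $O(\log D)$ nonzeros suffice.
- We prove a lower bound for all estimators (Theorem 3). It matches the threshold up to a constant, and the error beyond the threshold up to $\log\rho$. A version holds for every placement of the nonzeros, provided their signs are independent.

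The following table compares the bounds for arbitrary data at $k=\Theta(\epsilon^{-2}L)$.

| Method | Estimator | Nonzeros per coordinate |
|---|---|---|
| Achlioptas [1] | Euclidean | $\epsilon^{-2}L$ |
| Kane and Nelson [13] | Euclidean | $\epsilon^{-1}L$ |
| Høgsgaard et al. [8] | Euclidean | $\epsilon^{-1}\big(L/\log(1/\epsilon)+L^{2/3}\ell^{1/3}\big)$ |
| CountSketch [5, 23] | Median | $L$ |
| Matrix (1), Theorem 2 | Section 4.4 | $\sqrt{L\ell}$ |

## 4. MAIN RESULTS

The upper bounds are proved in Appendix A and the lower bound in Appendix B. We work with

$$\mathbf S=\mathbf R^{\mathrm T}/\sqrt s\in\{-1,0,1\}^{k\times D}.$$

For $x=u_1-u_2$, the vector $y=\mathbf Sx=\sqrt q\,(v_1-v_2)$ is available from $\mathbf B$. We write $x_T$ for $x$ with its entries outside $T$ set to zero.

Huber's function [9] with parameter $\tau>0$ is

$$H_\tau(z)=\begin{cases}z^2/2,&|z|\le\tau,\\ \tau|z|-\tau^2/2,&|z|>\tau.\end{cases}$$

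For a vector we put $H_\tau(z)=\sum_iH_\tau(z_i)$. We omit $\tau$ when it is fixed.

### 4.1 Moments

LEMMA 1. *For fixed $b\in\mathbb R^k$ and $h\in\mathbb R^D$,*

$$\chi\,qH(h)\left(1-\frac{8\,(H(b)+qH(h))}{k\tau^2}\right)\le \mathrm E\,H(b+\mathbf Sh)-H(b)\le qH(h),$$

*where $\chi=1$ if $\|h\|_\infty\le\tau/2$, and $\chi=1/2$ otherwise.*

### 4.2 Tail Bounds

LEMMA 2. *Let $\|h\|\le\beta$, $\|h\|_\infty\le\gamma$, $Y=\mathbf Sh$ and $Q\ge1$. Each of the following holds with probability at least $1-4e^{-Q}$.*

*(a) If each $\phi_i:\mathbb R\to\mathbb R$ is $\Lambda_i$-Lipschitz, then $\sum_i\phi_i(Y_i)$ differs from its mean by at most*

$$C\Big(\beta\sqrt{pQ\textstyle\sum_i\Lambda_i^2}+\gamma Q\max_i\Lambda_i\Big).$$

*(b) For fixed $b\in\mathbb R^k$, $H(b+Y)$ differs from its mean by at most*

$$C\Big(\beta\sqrt{pQH(b)}+\beta\sqrt{qQ(p\beta^2+\gamma^2)}+(p\beta^2+\tau\gamma)Q\Big).$$

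A column of $\mathbf S$ vanishes with probability about $e^{-q}$, which can be far larger than $1/n$. A direct union bound over the data is therefore impossible. The next lemma places such failures in a single event that does not depend on the data.

LEMMA 3. *Let $t\ge1$ be an integer with $t\ell\le ck$, and let $q\ge C\ell$. For $E>0$ put*

$$\Delta=CqE\left(\sqrt{t\ell/k}+\sqrt{\ell/q}\right)+C\tau\ell\sqrt{tE}.$$

*With $\chi$ determined by $\|z\|_\infty$ as in Lemma 1, consider the inequalities*

$$\chi\,qH(z)\left(1-\frac{C(qE+\Delta)}{k\tau^2}\right)-\Delta\le H(\mathbf Sz)\le qH(z)+\Delta.\tag{3}$$

*There is an event $\mathcal G$ of probability at least $1-D^{-2}$ with the following properties.*

*(a) On $\mathcal G$, every column of $\mathbf S$ has at most $2q$ nonzeros. Moreover, (3) holds for all $\tau>0$, all $z$ with at most $t$ nonzeros and $\|z\|_\infty\le D\tau$, and all $E\ge\max\{H(z),\tau^2/D^2\}$.*

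*(b) Fix $\tau\in[1/D,D]$ and any $z$ with $\|z\|\le1$. The probability that $\mathcal G$ holds and (3) fails with $E=1$ is at most $4D^{-10t}$.*

We will take $t$ of order $L/\ell$. The factor $\ell\sqrt t$ in $\Delta$ is then of order $\sqrt{L\ell}$.

### 4.3 A Matrix-free Estimator

Define

$$\|y\|_H=\inf\{\theta>0:\ H_2(y/\theta)\le q/2\}.$$

This is a norm on $\mathbb R^k$, because $H_2$ is convex and even. It can be computed by sorting the $|y_i|$ and solving a quadratic equation.

THEOREM 1. *Suppose that*

$$\epsilon=C\left(\sqrt{L/k}+\rho+\sqrt{\ell/q}+1/s\right)\le1.$$

*For every data set, with probability at least $1-1/D$, all pairs satisfy*

$$(1-\epsilon)\|u_i-u_j\|\le\sqrt q\,\|v_i-v_j\|_H\le(1+\epsilon)\|u_i-u_j\|.$$

For example, $s=\sqrt{k/\ell}$ gives the Gaussian rate whenever $k\le L^2/\ell$. The projected data lie in a fixed normed space. By the lower bounds in Section 2.1, that space cannot be replaced by a Euclidean one at this sparsity.

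### 4.4 An Estimator Using the Matrix

Our second estimator subtracts the large coordinates of $x$ until (2) is small for what remains. Treating large and small coordinates separately is a familiar idea in streaming algorithms; see, for example, [14]. The difficulty here is to do so with failure probability far below $e^{-q}$.

Split $\mathbf S$ into three blocks $\mathbf S^{(1)},\mathbf S^{(2)},\mathbf S^{(3)}$ of $\lfloor k/3\rfloor$ rows each, and split $y$ accordingly. In the description and analysis of the estimator, $k$ and $q$ refer to one block. This affects only constants. Put

$$\lambda=\sqrt{\ell/k},\qquad\tau=q\lambda/\ell,\qquad B=\lceil C_1\ell\rceil,\qquad\lambda_1=8B\tau/q.$$

The absolute constants $C_1$ and $K$ are fixed in the proof. Suppose first that $\|x\|\le1$.

**Step 1.** Divide the first block into $B$ nearly equal groups of rows. For each $j$, let $\tilde x_j$ be the median over the groups $G$ of

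$$\frac{\sum_{i\in G}S_{ij}y_i}{\sum_{i\in G}S_{ij}^2},$$

with $0/0=0$. Set $z_j=\tilde x_j$ if $|\tilde x_j|\ge2\lambda_1$, and $z_j=0$ otherwise.

**Step 2.** Let $\hat z$ minimize

$$H_\tau\big(y^{(2)}-\mathbf S^{(2)}(z+\hat z)\big)+Kq\lambda\|\hat z\|_1,$$

and put $\hat x=z+\hat z$. This is an $\ell_1$-penalized Huber regression, as in [22], and can be written as a convex quadratic program.

**Step 3.** Divide the third block into $\lceil30L\rceil$ nearly equal groups. Return the median of the group averages of

$$\|\hat x\|^2+s\,y_i^2-s\,(\mathbf S\hat x)_i^2.$$

To remove the assumption $\|x\|\le1$, let $\hat d(\theta)$ be $\theta^2$ times the result of these steps applied to $y/\theta$. Among the powers of two in $[\|y\|_\infty/\sqrt D,\ D^2\|y\|_\infty]$, take the largest $\theta$ with $\hat d(\theta)\ge\theta^2/32$, and output $\hat d=\hat d(\theta)$. Output zero if there is no such $\theta$.

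THEOREM 2. *Suppose that $q\ge C\ell$ and*

$$\epsilon=C\sqrt{L/k}\,(1+\rho)\le1.$$

*There is an event of probability at least $1-3D^{-2}$, depending only on $\mathbf R$, on which every coordinate has $O(q)$ nonzeros. For each fixed $x$, the probability that this event holds and*

$$\big|\hat d-\|x\|^2\big|>\epsilon\|x\|^2$$

*is at most $n^{-5}$. In particular, for every data set, all squared distances are estimated within a factor $1\pm\epsilon$ with probability at least $1-1/D$.*

Conditioning $\mathbf R$ on this event gives a sketch for a single vector. For any failure probability $\delta\le1/D$, it has $O(\epsilon^{-2}\log(1/\delta))$ counters, and an update changes only $O(\sqrt{\log(1/\delta)\log D})$ of them. This count excludes the storage of $\mathbf R$.

### 4.5 Inner Products Using Margins

Suppose the margins $m_i=\|u_i\|^2>0$ are known, and write $a=\langle u_1,u_2\rangle=\sqrt{m_1m_2}\cos\theta$. Apply Theorem 2 to the points $\pm u_i/\sqrt{m_i}$. This estimates both $2-2\cos\theta$ and $2+2\cos\theta$. Solving for $a$ from the smaller estimate gives, for $\epsilon\le1/3$,

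$$|\hat a-a|\le2\epsilon\sqrt{m_1m_2}\,(1-|\cos\theta|).$$

Up to constants, this has the same dependence on the margins and the angle as the standard error of the asymptotic maximum likelihood estimator in [16]. It holds for all pairs and all data.

### 4.6 The Lower Bound

Say that $\mathbf R$ *achieves error $\epsilon$* if some function of $(\mathbf R,\mathbf A\mathbf R)$ has the following property. For every $n$-point data set, with probability at least $1/2$, it estimates all squared distances within a factor $1\pm\epsilon$. There is no restriction on running time or numerical precision.

THEOREM 3. *Let $n\ge D^4$ and $L\le k\le D^{1/5}$. Consider either of the following cases.*

*(a) $\mathbf R$ has the law (1), $q\ge\ell/2$, and $\ell_*=\ell/2$.*

*(b) $\mathbf R$ has entries in $\{-1,0,1\}$. Its support has an arbitrary distribution with expected size at most $qD$, where $q\ge1$. Given the support, the signs are independent and uniform. Here $\ell_*=\min\{q,\ell,k/L\}$.*

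*Put $\rho_*=\sqrt{L\ell_*}/q$. If $\rho_*\ge C$ and $\mathbf R$ achieves error $\epsilon$, then*

$$\epsilon\ge c\min\left\{1,\ \sqrt{\frac Lk}\,\frac{\rho_*}{\log\rho_*}\right\}.$$

The condition $q\ge\ell/2$ in (a) loses nothing. Below it, $\mathbf R$ has a zero row with probability tending to one. Distances from the origin along that coordinate then cannot be estimated.

COROLLARY. *In the range of Theorem 3, let $\epsilon<c$ and $k=\lceil C'\epsilon^{-2}L\rceil$ for a sufficiently large constant $C'$. The least $q$ for which (1) achieves error $\epsilon$ is*

$$\Theta\big(\sqrt{\log n\,\log D}\big).$$

*If also $\epsilon\le1/\sqrt{\log D}$, no other placement of independent random signs improves this order.*

Indeed, Theorem 2 gives the upper bound, and Theorem 3 forces $\rho_*$ to be bounded. In case (b), bounded $\rho_*$ means that $q$ is at least of order $\sqrt{L\min\{L,\ell,\epsilon^{-2}\}}$.

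## 5. HEAVY TAILS WITHOUT TERM WEIGHTING

Theorems 1 and 2 apply to the unweighted data, whatever their tails. The following informal calculation explains which data are hardest. Appendix B makes it rigorous.

Entries much larger than $\lambda\|x\|$ can be located and subtracted, where $\lambda=\sqrt{\ell/k}$. The hard vectors have one large entry and many entries just below this level.

The large entry appears in $q$ projections. Shifting all of them by $\epsilon\|x\|$ takes about $q\epsilon/\lambda$ collisions with small entries of the appropriate signs. Up to a logarithm in the exponent, this happens with probability $\exp(-q\epsilon/\lambda)$. Since the small entries cannot be located, the shift looks like a change in the large entry. Avoiding this for all $n$ points requires $q\epsilon/\lambda\gtrsim L$, which is the condition $\epsilon\gtrsim\rho\sqrt{L/k}$.

## 6. EXAMPLES

We record three consequences of Theorem 2. No experiments are reported here.

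- The choice $s=\sqrt D$ recommended in [16] attains the Gaussian rate on all data once $k\ge C\sqrt{D\log n\log D}$.
- Only $O(\log D)$ nonzeros per coordinate are needed once $k\ge C\epsilon^{-2}\log^2n/\log D$.
- Fix $\epsilon$ and let $\log n=D^{1/10}$. Sets of this size arise when a guarantee must cover every member of a large model. At the optimal dimension, median estimators use order $D^{1/10}$ nonzeros per coordinate, and Theorem 2 uses order $D^{1/20}\sqrt{\log D}$. At $k=D^{1/5}$, it uses $O(\log D)$.

## 7. CONCLUSION

Very sparse random projections retain all pairwise distances of arbitrary data at the Gaussian rate with order $\sqrt{\log n\log D}$ nonzeros per coordinate. In the range of Theorem 3, no estimator can work with fewer.

Several limitations remain. The improvement over CountSketch requires $n$ to be superpolynomial in $D$. The estimator of Theorem 2 takes time polynomial in $D$ per query, so it saves projection and update time at the expense of query time. Beyond the threshold, our bounds differ by a factor $\log\rho$. Finally, the lower bound does not cover dependent signs or general real entries.

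## APPENDIX

## A. PROOFS OF THE UPPER BOUNDS

The derivative $\psi=H'$ is 1-Lipschitz and satisfies $|\psi|\le\tau$ and $\psi^2\le2H$. For scalars $b,h$, put

$$\Gamma(b,h)=H(b+h)+H(b-h)-2H(b)=\int(|h|-|u|)_+\,\mathbf 1\{|b+u|\le\tau\}\,du.$$

The integral is largest at $b=0$. If $|b|\le\tau/2$, it is at least $2H_{\tau/2}(h)$. Hence

$$0\le\Gamma(b,h)\le2H(h),\qquad\Gamma(b,h)\ge2\chi H(h)\ \text{ if }|b|\le\tau/2.\tag{4}$$

### A.1 Moments and Tail Bounds

PROOF OF LEMMA 1. Add the coordinates of $h$ one at a time. If a row currently has value $b'$, adding coordinate $j$ increases its expected $H$-value by $(p/2)\Gamma(b',h_j)$. The upper bound follows from (4).

By this upper bound and Markov's inequality, at each stage the expected number of rows with $|b'|>\tau/2$ is at most $8(H(b)+qH(h))/\tau^2$. Applying the lower bound in (4) to the other rows completes the proof. □

PROOF OF LEMMA 2. Put $\sigma^2=p\beta^2$. For $|u|\le1/\gamma$,

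$$\mathrm E\cosh(uY_i)=\prod_j\big(1+p(\cosh(uh_j)-1)\big)\le e^{\sigma^2u^2}.\tag{5}$$

(a) Let $Y_i'$ be an independent copy of $Y_i$. For $|u|\Lambda_i\le1/\gamma$, Jensen's inequality and symmetry give

$$\mathrm Ee^{u(\phi_i(Y_i)-\mathrm E\phi_i(Y_i))}\le\mathrm E\cosh\big(u\Lambda_i(Y_i-Y_i')\big)\le e^{2\sigma^2\Lambda_i^2u^2}.$$

The rows are independent, so Chernoff's bound applies.

(b) Write $H(b_i+Y_i)=H(b_i)+\psi(b_i)Y_i+W_i$, where $0\le W_i\le\min\{Y_i^2,2\tau|Y_i|\}$. Part (a) handles the linear terms.

For $r>0$, let $u_r=\min\{r/(2\sigma^2),1/\gamma\}$ and $\omega(r)=ru_r$. Apply Markov's inequality to $\cosh(u_rY_i)-1$. Using (5) and $\cosh z-1\ge cz^2e^{3z/4}$ for $z\ge0$, we get

$$\Pr(|Y_i|>r)\le C\sigma^2r^{-2}e^{-\omega(r)/4}.$$

If $0\le u\le c/(\sigma^2+\tau\gamma)$, then $uW_i\le\omega(|Y_i|)/32$. Since $\omega(2r)\le4\omega(r)$, summing over dyadic ranges gives

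$$\mathrm EW_i^2e^{uW_i}\le C\sigma^2\sum_{r\in2^{\mathbb Z}}r^2e^{-\omega(r)/8}\le C\sigma^2(\sigma^2+\gamma^2).$$

Thus $\mathrm Ee^{\pm u(W_i-\mathrm EW_i)}\le\exp(Cu^2\sigma^2(\sigma^2+\gamma^2))$ in this range of $u$. Chernoff's bound gives the remaining terms. □

PROOF OF LEMMA 3. The bound on the columns fails with probability at most $De^{-q/3}\le D^{-3}$.

For the rest of (a), homogeneity lets us take $\tau=1$. We may also assume that the entries of $z$ are multiples of $D^{-10}$. Indeed, rounding toward zero changes $H(\mathbf Sz)$ and $qH(z)$ by at most $D^{-8}$, whereas $\Delta\ge1/D$.

Order the entries of $z$ by decreasing magnitude. For $2^r\le t$, let $z^r$ consist of the entries of ranks $2^r,\dots,2^{r+1}-1$, and let $z^{<r}$ be the sum of the earlier blocks. Put

$$\gamma_r=\|z^r\|_\infty,\qquad E_r=2^rH(\gamma_r),\qquad Q_r=30\cdot2^r\ell.$$

Monotonicity gives $\sum_rE_r\le2H(z)\le2E$.

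There are at most $\exp(26\cdot2^r\ell)$ possible pairs $(z^{<r},z^r)$. The two vectors have disjoint supports, so we can condition on $b=\mathbf Sz^{<r}$. Apply Lemma 2 to $h=z^r$ with $\beta=2^{r/2}\gamma_r$ and $Q=Q_r$. Use part (a) with $\Lambda_i=\tau$ if $\gamma_r>\tau$, and part (b) otherwise. Let $\mathcal G$ be the event that all these bounds and the column bound hold. A union bound gives $\Pr(\mathcal G)\ge1-D^{-2}$.

Let $F$ be the largest value of $H(\mathbf Sz')$ over the partial sums $z'$ of the blocks, including $z$. In both cases, the value after adding block $r$ differs from its conditional mean by at most

$$C\left(\sqrt{qE_rF\,Q_r/k}+qE_r\sqrt{Q_r/k}+E_r\sqrt{q\ell}+\tau\ell\sqrt{2^rE_r}\right).$$

The sum of these errors is at most

$$C\sqrt{t\ell/k}\,(qE+F)+CE\sqrt{q\ell}+C\tau\ell\sqrt{tE}.$$

By Lemma 1, the conditional mean increments sum to at most $qH(z)$. Since $t\ell/k$ is small, we can absorb the term containing $F$. This gives $F\le2(qE+\Delta)$ and bounds the total error by $\Delta$. Summing the two bounds of Lemma 1 over the blocks now proves (3).

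For (b), apply (a) to the $t$ largest entries of $z$. Add all remaining entries as one last block, using Lemma 1 and Lemma 2(b) with $\beta=1$, $\gamma=t^{-1/2}$ and $Q=10t\ell$. The additional error has the same form with $E=1$. □

### A.2 The Matrix-free Estimator

P​ROOF OF THEOREM 1. Apply Lemma 3(b), with $t=\lceil L/\ell\rceil$ and $\tau=2$, to each normalized nonzero difference $z$. Here $H(z)=1/2$ and $\chi=1$. Thus $H_2(\mathbf Sz)=(1+\zeta)q/2$ with $|\zeta|\le\epsilon$, simultaneously for all pairs, except with probability $D^{-2}+4n^{-8}$. By convexity, $\|\mathbf Sz\|_H$ lies between $1$ and $1+\zeta$. □

### A.3 The Estimator Using the Matrix

PROOF OF THEOREM 2. First suppose that $\|x\|\le1$. Put $t_0=\lceil L/\ell\rceil$, and note that

$$\tau\ell=q\lambda,\qquad k\tau^2=q^2/\ell,\qquad p/\tau^2=\ell/q.$$

By enlarging the constant in the theorem, we may take $\ell/q$ and $L/k$ sufficiently small in terms of the constants chosen below. In each step, $\mathbf S$ denotes the relevant block, and we condition on the earlier blocks.

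The event in the theorem consists of Lemma 3's event for the first block with $t=2t_0$, its event for the second block with $t=M$, and the column bound for the third block. Here $M$ is a constant multiple of $t_0$, chosen in Step 2. Failure probabilities below refer to failure together with this event.

**Step 1.** We show that $|\tilde x_j-x_j|\le\lambda_1$ for all but $2t_0$ coordinates.

Apply Lemma 3(b) to $x_T$ and $x_{T^c}$ for all $|T|\le2t_0$. Since $\tau\ell\sqrt{t_0}=q\sqrt{t_0\ell/k}$, all their images have $H$-value at most $C_0q$, except with probability $n^{-9}$. Here $C_0\ge1$ is absolute.

Say that column $j$ *fails against* $b\in\mathbb R^k$ if $H(b)\le C_0q$ and at least $B/4$ groups $G$ satisfy

$$\Big|\sum_{i\in G}S_{ij}b_i\Big|>\tau\qquad\text{or}\qquad\sum_{i\in G}S_{ij}^2<\frac q{4B}.$$

Fix $b$ with $H(b)\le C_0q$. The one-row case of Lemma 1, Markov's inequality and Chernoff's bound show that the expected number of such groups is at most

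$$2pH(b)/\tau^2+Be^{-q/(16B)}\le B/24,$$

if we take $C_1=100C_0$. The groups are independent, so the probability of failure against $b$ is at most $2^{-B/4}\le D^{-12}$.

Now fix $T$ with $|T|=2t_0$. For $j\in T$, write $y=x_j\mathbf Se_j+b^j+c^j$, where

$$b^j=\mathbf Sx_{T^c\cup\{j'\in T:\,j'<j\}},\qquad c^j=\mathbf Sx_{\{j'\in T:\,j'>j\}}.$$

If $j$ fails against neither vector, more than half of its group estimates have error at most $8B\tau/q=\lambda_1$. So if every $j\in T$ has $|\tilde x_j-x_j|>\lambda_1$, then at least $t_0$ columns fail against their $b^j$, or at least $t_0$ fail against their $c^j$.

For the first possibility, expose the columns outside $T$ and then those in $T$ in increasing order. For the second, expose $T$ in decreasing order. The total probability is at most $2\cdot4^{t_0}D^{-12t_0}$. A union bound over $T$ gives at most $n^{-9}$.

Whenever $|\tilde x_j-x_j|\le\lambda_1$, thresholding gives $|x_j-z_j|\le\min\{|x_j|,3\lambda_1\}$. Hence

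$$x-z=v+f,\qquad|\operatorname{supp}v|\le2t_0,\qquad\|f\|\le1,\qquad\|f\|_\infty\le C\lambda.\tag{6}$$

**Step 2.** We claim that, except with probability $D^{-9M}$,

$$H(\mathbf S(f+w))-H(\mathbf Sf)\ge\frac q{64}H(w)-C_2qM\lambda^2\quad\text{whenever }\|w\|_1\le M\lambda,\tag{7}$$

where $C_2$ does not depend on $M$.

First let $w\in(\lambda\mathbb Z)^D$. There are at most $(2D+1)^M$ such vectors. Put $T=\operatorname{supp}w$ and $e=\mathbf Sf_{T^c}$, and condition on the columns in $T$. Let $b=\mathbf Sz'$, where $z'$ is either $w+f_T$ or $f_T$.

Each $e_i$ is symmetric, and $\Pr(|e_i|>\tau/2)\le4p/\tau^2\le1/2$. By (4), the mean of $H(e+b)-H(e)$ lies between $H(b)/4$ and $H(b)$. Its $i$th term is $2|\psi(b_i)|$-Lipschitz in $e_i$. Lemma 2(a), with $Q=20M\ell$, bounds its deviation by

$$C\sqrt{qM\lambda^2H(b)}+CqM\lambda^2.$$

After a union bound, we therefore have, for all these $w$ and both choices of $z'$,

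$$H(b)/8-CqM\lambda^2\le H(e+b)-H(e)\le2H(b)+CqM\lambda^2.$$

Apply Lemma 3(a) with $E=H(z')+M\lambda^2$. We have $\|z'\|_\infty\le CM\lambda\le D\tau$ and $\Delta\le qE/10+CqM\lambda^2$. Also $H(z')\le C\tau M\lambda$, so $(qE+\Delta)/(k\tau^2)\le CM\ell/k$ is small. It follows that

$$qH(z')/4-CqM\lambda^2\le H(b)\le2qH(z')+CqM\lambda^2.$$

Finally, $H(f_T)\le CM\lambda^2$, and convexity gives $H(w+f_T)\ge H(w)/2-H(f_T)$. Subtracting the bounds for the two choices of $z'$ proves (7) on the grid.

For general $w$ we use Maurey's sampling argument [21], in the manner of [20]. Let $\tilde w$ be a sum of $M$ independent vectors. Each equals $\lambda\operatorname{sign}(w_j)e_j$ with probability $|w_j|/(M\lambda)$, where $e_j$ is the $j$th coordinate vector, and equals zero with the remaining probability. Then $\tilde w$ lies on the grid and has mean $w$. The column bound gives

$$\mathrm E\|\mathbf S(\tilde w-w)\|^2\le2qM\lambda^2.$$

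Since $\psi$ is 1-Lipschitz, $\mathrm EH(\mathbf S(f+\tilde w))\le H(\mathbf S(f+w))+qM\lambda^2$. Also $\mathrm EH(\tilde w)\ge H(w)$. Averaging the grid inequality proves (7).

Put $\hat w=v-\hat z$ and $V=\operatorname{supp}v$. The convex function

$$w\mapsto H(\mathbf S(f+w))+Kq\lambda\|v-w\|_1$$

is minimized at $\hat w$. On the segment from $0$ to $\hat w$, it is therefore at most its value at $0$. For $w$ on this segment with $\|w\|_1\le M\lambda$, (7) gives

$$H(w)/64+K\lambda\|w\|_1\le C_2M\lambda^2+2K\lambda\|w_V\|_1.$$

For $0\le\zeta\le\tau$ we have $\zeta|w_j|\le H(w_j)+\zeta^2/2$. Taking $\zeta=256K\lambda$ yields

$$H(w)/128+K\lambda\|w\|_1\le C_2M\lambda^2+512K^2t_0\lambda^2.$$

Choose $K=\lceil4C_2\rceil$ and $M=2048Kt_0$. The right side is then at most $KM\lambda^2/2$. So the segment never reaches $\|w\|_1=M\lambda$, and the inequality applies to $\hat w$. Thus $H(\hat w)\le Ct_0\lambda^2$. Splitting the entries at magnitude $\tau$, we obtain

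$$\|\hat w\|\le\sqrt{2H(\hat w)}+\frac{2H(\hat w)}\tau\le C\sqrt{L/k}\,(1+\rho).\tag{8}$$

**Step 3.** By (6), $x-\hat x=f+\hat w$. Put $g=x+\hat x$, so that $\|g\|\le4$. Let $r$ be $\sqrt s$ times a row of the third block. The corresponding statistic in Step 3 differs from $\|x\|^2$ by

$$\big(\langle r,f\rangle\langle r,g\rangle-\langle f,g\rangle\big)+\big(\langle r,\hat w\rangle\langle r,g\rangle-\langle\hat w,g\rangle\big).$$

By (2), the first term has mean zero and variance at most $C(1+s\lambda^2)=C(1+\ell/q)$. By Cauchy-Schwarz, the second has expected absolute value at most $8\|\hat w\|$.

Chebyshev's and Markov's inequalities show that each group average has error at most $C(\sqrt{L/k}+\|\hat w\|)$ with probability at least $0.9$. By Hoeffding's inequality, the median has this accuracy except with probability $n^{-9}$. Together with (8), this gives error $C\sqrt{L/k}\,(1+\rho)$ when $\|x\|\le1$.

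**The scale.** The case $x=0$ is immediate. Otherwise, apply the preceding argument to $x/\theta$ for the $O(\ell)$ powers of two in $[\|x\|,D^3\|x\|]$. Except with probability $n^{-5}$, all of them satisfy

$$\big|\hat d(\theta)-\|x\|^2\big|\le\epsilon\theta^2/100.$$

If $\theta\ge D^2\|y\|_\infty$, Steps 1 and 2 return zero and $\hat d(\theta)<\theta^2/32$. Since $\|y\|_\infty\le\sqrt D\|x\|$, this covers all $\theta>D^3\|x\|$.

The power of two in $[\|x\|,2\|x\|)$ passes the test $\hat d(\theta)\ge\theta^2/32$, and so it lies in the search range. No $\theta>8\|x\|$ passes. The selected $\theta$ is therefore in $[\|x\|,8\|x\|]$, and the error is at most $\epsilon\|x\|^2$. □

## B. PROOF OF THE LOWER BOUND

We prove Theorem 3. In both cases, $\mathbf S$ denotes the transposed matrix with entries in $\{-1,0,1\}$, and $S_j$ is its $j$th column. Put

$$\alpha=\frac14\sqrt{\ell_*/k},\qquad\eta=c_0\min\left\{1,\ \sqrt{L/k}\,\frac{\rho_*}{\log\rho_*}\right\}.$$

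We first fix a small absolute constant $c_0$, and then require $\rho_*$ to be large. Since $\ell_*\le q$, we have $\rho_*^2\le L/\ell_*\le k/\ell_*$. Hence $D$ is large and $\alpha/\eta\le1/(c_0\rho_*)$ is small. Direct substitution gives

$$\frac{q\eta}\alpha\le\frac{4c_0L}{\log\rho_*},\qquad\frac{\alpha\eta k}q\le\rho_*^2,\qquad\alpha\eta k\le c_0L.\tag{9}$$

In case (a) we may assume that $k\le c_0L\ell$. Otherwise, case (b) gives the same conclusion up to constants.

### B.1 The Data

Let $\mu$ be the law of

$$x=(1-\omega\eta)e_{j_0}+\alpha P+g.$$

Here $j_0$ is a uniform coordinate, $\omega$ is a uniform sign, and $g\sim N(0,I/D)$. Each $P_j$ is the difference of two Poisson variables of mean $\kappa=1/(2\alpha^2D)$. All these variables are independent. We call the Poisson points *spikes*.

We will show that, with probability at least $0.6$ over $\mathbf S$, every estimator of $\|x\|^2$ from $\mathbf Sx$ has relative error above $c\eta$ with $\mu$-probability at least $cn^{-1/2}$.

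This suffices. Take the origin and $n-1$ independent samples from $\mu$. The samples remain independent given $\mathbf S$ and their projections. So the probability of estimating all their squared norms with relative error at most $c\eta$ is at most

$$0.4+(1-cn^{-1/2})^{n-1}<1/2.$$

### B.2 A Column and Its Neighbors

We choose a set $J$ of columns and a number $n_i$ for each row that they meet. Call a vector supported on these rows *light* if $D\sum_i1/n_i\le4k$, where the sum is over its support. We also choose a light column $j_0\in J$ with support $U$, a number $\pi$, and weights $A_j\ge0$ and $\beta_{ij}\in[0,1]$ for $j\ne j_0$ and $i\in U$. We condition on column $j_0$.

**Case (a).** Let $J$ contain all columns, and put

$$n_i=pD,\qquad j_0=1,\qquad\pi=p/2,\qquad A_j=\frac1{\alpha^2(D-1)},\qquad\beta_{ij}=\alpha\eta.$$

A column is light when it has at most $4q$ nonzeros. All columns are light except with probability $De^{-2.5q}=o(1)$.

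**Case (b).** Condition on the support. With probability at least $0.9$, its size is at most $10qD$. Repeatedly delete any row meeting fewer than $D/(2k)$ remaining columns, together with those columns. The remaining set $J$ has at least $D/2$ columns. Each remaining row meets $n_i\ge D/(2k)$ of them.

The quantities $D\sum_{i\in\operatorname{supp}S_j}1/n_i$ sum to at most $Dk$ over $J$. So the set $J_0$ of light columns has size at least $D/4$. Let $n_i^0$ be the number of its columns meeting row $i$. Averaging over $J_0$ gives a column $j_0$ with

$$|U|\le120q,\qquad D\sum_{i\in U}1/n_i^0\le12k.$$

In particular, $n_i^0\ge2$ on $U$. Put $\pi=1/2$ and $t_i=\eta/(\alpha(n_i^0-1))$. For $j\in J_0\setminus\{j_0\}$, put

$$A_j=\Big(\sum_{i\in U\cap\operatorname{supp}S_j}t_i^2\Big)^{1/2},\qquad\beta_{ij}=t_i/A_j\ \text{ for }i\in U\cap\operatorname{supp}S_j.$$

All other weights are zero. Then

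$$\sum_jA_j\le\frac{Cq\eta}\alpha,\qquad\sum_jA_j^2\le\frac{C\eta^2k}{\alpha^2D}.\tag{10}$$

**Both cases.** We have

$$\sum_jA_j\beta_{ij}=\eta/\alpha\quad(i\in U),\qquad\alpha^2\sum_jA_j\le C.\tag{11}$$

In case (b), the last inequality uses $q\alpha\eta\le L\ell_*/k\le1$.

Let $\mathbf S_J$ be the submatrix on the columns $J$ and the remaining rows, and let $N=\operatorname{diag}(n_i)$. Computing the second moment of each entry gives

$$\mathrm E\big\|N^{-1/2}\mathbf S_J\mathbf S_J^{\mathrm T}N^{-1/2}-I\big\|_F^2\le Ck^3/D.$$

Thus, with probability $1-o(1)$,

$$\mathbf S_J\mathbf S_J^{\mathrm T}\succeq N/2.\tag{12}$$

### B.3 Two Planted Distributions

Fix $\omega=\pm1$. Add extra spikes from a Poisson process on triples $(j,\sigma,I)$, where $j\ne j_0$, $\sigma=\pm1$ and $I\subseteq U$. The intensity is

$$\iota_\omega(j,\sigma,I)=\frac{A_j}2\prod_{i\in I}\frac{\beta_{ij}}\pi\mathbf 1\{\sigma S_{ij}=\omega S_{ij_0}\}\prod_{i\in U\setminus I}(1-\beta_{ij}).$$

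Such a spike adds $\sigma\alpha e_j$ to $x$. Its image is the sum of an *aligned part* $\omega\alpha(S_{j_0})_I$ and a *remainder* $\sigma\alpha(S_j)_{I^c}$.

Summing over $I$ gives $\iota_\omega(j,\sigma)=A_jZ/2$, where

$$Z=\prod_{i\in U}\left(1-\beta_{ij}+\frac{\beta_{ij}}\pi\mathbf 1\{\sigma S_{ij}=\omega S_{ij_0}\}\right).$$

We have $\mathrm EZ=1$ and $\mathrm EZ^2\le\exp(\sum_i\beta_{ij}^2/\pi)$. This is at most $D^{0.01}$ in case (a) and $e^2$ in case (b). The total intensity $\iota(j)$ at coordinate $j$ does not depend on $\omega$, and in both cases

$$W:=\sum_j\mathrm E\,\iota(j)^2\le Ck^2D^{-0.99}\le CD^{-0.59}.\tag{13}$$

Let $N_i$ count the extra spikes whose set $I$ contains $i$. Given $\mathbf S$, it is Poisson. By (11), its conditional mean has expectation $\eta/\alpha$. By independence of the columns, that conditional mean has variance at most $W$. Hence

$$\mathrm E(\alpha N_i-\eta)^2\le\alpha\eta+\alpha^2W\le2\alpha\eta.$$

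On the event (12), let $g_0$ be the shortest vector supported on $J$ with

$$\mathbf Sg_0=\omega\sum_{i\in U}(\eta-\alpha N_i)S_{ij_0}e_i.$$

Then

$$D\|g_0\|^2\le2D\sum_{i\in U}\frac{(\alpha N_i-\eta)^2}{n_i}.\tag{14}$$

Since column $j_0$ is light, the right side has expectation at most $16\alpha\eta k\le16c_0L$.

Let $\mu_\omega$ be the law of $(1-\omega\eta)e_{j_0}+\alpha P+g+g_0$ plus the extra spikes. The aligned parts and $\mathbf Sg_0$ cancel the change in coordinate $j_0$ exactly. Therefore

$$\mathbf Sx=S_{j_0}+\alpha\mathbf SP+\mathbf Sg+\text{(the sum of the remainders)}.\tag{15}$$

### B.4 Comparing the Distributions

**Their projections are close.** We use a second moment version of Wyner's soft covering argument [24]. Let $\nu_\omega$ be the intensity measure of the light remainders. When all columns with $A_j>0$ are light, these are all the remainders.

The intensity of a triple depends on the entries in $I$, and its remainder depends on the entries outside $I$. These entries are independent and symmetric. Consequently, the contributions of different columns to $\nu_+-\nu_-$ are independent and have mean zero.

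Let $\Phi$ be the centered normal law with covariance $N/(2D)$. A translate of $\Phi$ by a light remainder has a density with respect to $\Phi$ whose squared $L^2(\Phi)$ norm is at most $\exp(8\alpha^2k)\le D^{1/2}$. By Cauchy-Schwarz and (13),

$$\mathrm E\,\|(\nu_+-\nu_-)*\Phi\|_1^2\le4WD^{1/2}=o(1).$$

Interpolate linearly between $\nu_-$ and $\nu_+$. The derivative of the corresponding compound Poisson law is its convolution with $\nu_+-\nu_-$, minus a multiple of itself given by the total mass of $\nu_+-\nu_-$. After convolution with $\Phi$, the two compound Poisson laws are therefore within total variation distance $\|(\nu_+-\nu_-)*\Phi\|_1$.

By (12), $\mathbf Sg$ is distributed as a sample from $\Phi$ plus an independent normal vector. So, with probability $1-o(1)$ over $\mathbf S$, the two laws in (15) are within total variation distance $0.1$.

**Both have small relative entropy.** Let $\mu_\omega^0$ be $\mu$ conditioned on $j_0$ and $\omega$. By the chain rule and the formulas for Poisson and normal relative entropy,

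$$\mathrm{KL}(\mu_\omega\,\|\,\mu_\omega^0)\le\sum_{j,\sigma}\iota_\omega(j,\sigma)\log\Big(1+\frac{\iota_\omega(j,\sigma)}\kappa\Big)+\frac D2\,\mathrm E\big(\|g_0\|^2\mid\mathbf S\big).\tag{16}$$

In case (b), put $\bar A=\sum_jA_j$. Jensen's inequality bounds the expectation of the sum by

$$\bar A\log\Big(1+\frac{C\sum_jA_j^2}{\kappa\bar A}\Big)\le\frac{Cq\eta}\alpha\log\Big(2+\frac{\alpha\eta k}q\Big).$$

Here we used (10) and the fact that $u\log(1+a/u)$ increases with $u$.

In case (a), the expectation of the sum is at most $\alpha^{-2}(2+\mathrm EZ\log Z)$. The factors of $Z$ are independent with mean one. Each contributes at most $\alpha\eta\,(1+\log(1+\alpha\eta/\pi))$ to $\mathrm EZ\log Z$, and there are at most $4q$ of them. We obtain the same bound as in case (b), plus $2\alpha^{-2}\le64c_0L$.

By (9) and (14), both terms in (16) are bounded by variables of expectation at most $Cc_0L$. Apply Markov's inequality to these variables, to $\alpha^2\sum_j\iota(j)$, and to $\sum_j\iota(j)^2$. For $c_0$ small, with probability at least $0.6$ over $\mathbf S$, all the preceding events hold and, for both signs,

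$$\mathrm{KL}(\mu_\omega\|\mu_\omega^0)\le\frac L{12},\qquad\mathrm E\big(\|g_0\|^2\mid\mathbf S\big)\le\frac LD,$$

$$\alpha^2\sum_j\iota(j)\le C,\qquad\sum_j\iota(j)^2=o(1).$$

Fix such a matrix.

**Their norms are separated.** Since $D\kappa^2+\sum_j\iota(j)^2=o(1)$, with probability $1-o(1)$ all spikes occupy distinct coordinates other than $j_0$. Their squared norm is then $\alpha^2$ times a Poisson variable of mean $\alpha^{-2}+\sum_j\iota(j)$. Its standard deviation is $O(\alpha)$, which is small compared with $\eta$.

The fluctuations of $\|g\|^2$, and all remaining terms involving $g$ or $g_0$, are $O(\sqrt{L/D})=o(\eta)$ in probability. Thus, with $\mu_\omega$-probability at least $0.9$,

$$\big|\,\|x\|^2-(m-2\omega\eta)\big|\le\eta,\qquad\text{where }m=3+\eta^2+\alpha^2\sum_j\iota(j)\le C.$$

The intervals for the two signs are separated by $2\eta$. On these events, an estimate with relative error at most $c\eta$ determines $\omega$.

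The two error probabilities of any test for $\omega$ based on $\mathbf Sx$ sum to at least $0.9$. Hence, for one of the signs, the event $\mathcal E$ that the relative error exceeds $c\eta$ has $\mu_\omega(\mathcal E)\ge(0.9-0.2)/2>1/3$. The data processing inequality gives

$$\mu_\omega(\mathcal E)\log\frac1{\mu_\omega^0(\mathcal E)}\le\frac L{12}+\log2.$$

So $\mu_\omega^0(\mathcal E)\ge n^{-1/4}/8$. Since $D\le n^{1/4}$,

$$\mu(\mathcal E)\ge\frac{\mu_\omega^0(\mathcal E)}{2D}\ge\frac{n^{-1/2}}{16}.$$

This is the bound required in B.1, and Theorem 3 follows. □
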